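# The Price of Outrunning $\mathcal D^\ast$: A Sharp Time–Communication Threshold for $d$-Separation on a Family of Diameter-Two Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The three-color algorithm $\mathcal D^\ast$ of Nobandegani and Psaromiligkos detects dependence in a Bayes net with $O(1)$ bits per edge, but its colors advance only one edge at a time. We determine what it costs to go faster on a family of $n$-node networks of diameter two. Each consists of $N\ge m^6$ forks of depth $m$, with $N$ large, and a supervisor wired to every node. Here $\mathcal D^\ast$ detects dependence in $m$ rounds with two bits per edge. If nodes do not initially know their neighbors' names, then for every fixed $\varepsilon>0$ and every deadline $T$ between an absolute constant and $(1-\varepsilon)m$, the optimal cost is $\Theta\big(\log n/\log(2+T/\log n)\big)$ bits per edge. If they do know the names, the same holds for deadlines up to about half as long. The lower bound allows shared randomness, a global clock, and messages of any length. Hence no algorithm that keeps the linear communication of $\mathcal D^\ast$ can improve its worst-case $O(l)$ time bound to $o(l)$, where $l$ is the length of the longest undirected path.

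## 1. Introduction

Do a late train and a closed bakery have a common cause? One way to find out is to trace both events backwards, a step at a time, and see whether the trails meet. Could a mind with many processing units do better, by letting the units further along the trails start work before the search reaches them? Would it help to appoint a supervisor who can talk to all of them?

In a Bayes net, questions of this kind are $d$-separation queries (Pearl, 1988). Nobandegani and Psaromiligkos (2018) answer them with a distributed algorithm, $\mathcal D^\ast$, in which colors spread from the queried variables and a collision of red with green signals dependence. The algorithm sends $O(1)$ bits per edge of the ancestral graph, and its time is linear in the longest undirected path of that graph. When there is a dependence, it is detected in time linear in the size of the smallest subgraph witnessing it, the *minimal refutation-module*.

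These time bounds can far exceed the diameter of the network, so distance alone does not justify them. We show that the communication budget does. We construct networks of diameter two on which no algorithm with a constant budget per edge beats $\mathcal D^\ast$ by even a fixed fraction of its time, provided that nodes, as in $\mathcal D^\ast$, do not initially know their neighbors' names. We also find, up to a constant factor, the budget that does suffice on these networks. When their depth is at most logarithmic, it is the cost of sending the entire network to the supervisor.

The lower bound comes from a tight trade-off between rounds and communication for following two sets through chains of permutations. All proofs are in the Appendix.

## 2. Preliminaries and Notations

Logarithms are base 2, and $[N]=\{1,\dots,N\}$. A query $(\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C)_G$ is a YES-instance if $\mathbf C$ $d$-separates $\mathbf A$ from $\mathbf B$ in the DAG $G$, and a NO-instance otherwise. We write $n$ for the number of nodes, $E$ for the edge set, and $l$ for the length of the longest undirected path. Diameter ignores edge directions. For a permutation $\pi$ and a vector $w$, define $\pi w$ by $(\pi w)(\pi(u))=w(u)$.

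**Def. 1. (Fork Network)** Take permutations $\pi_1,\dots,\pi_m,\sigma_1,\dots,\sigma_m$ of $[N]$ and vectors $x_0,y_0\in\{0,1\}^N$. The $(m,N)$-fork network has nodes $\mathbf a_{j,u}$ and $\mathbf b_{j,u}$, for layers $0\le j\le m$ and $u\in[N]$. In the top layer we identify $\mathbf a_{m,u}=\mathbf b_{m,u}$ and call these nodes *roots*. For $1\le j\le m$ and $u\in[N]$, there are *fork edges*
$$\mathbf a_{j,\pi_j(u)}\to\mathbf a_{j-1,u},\qquad \mathbf b_{j,\sigma_j(u)}\to\mathbf b_{j-1,u}.$$
One further node, the *supervisor* $\mathbf h$, is a parent of all the others. The query is
$$\mathbf A=\{\mathbf a_{0,u}:x_0(u)=1\},\quad \mathbf B=\{\mathbf b_{0,u}:y_0(u)=1\},\quad \mathbf C=\{\mathbf h\}.$$

For $N\ge2$, this network has $n=(2m+1)N+1$, $|E|=(4m+1)N$ and $l=4m+2$. Every node has at most two parents. Both the network and the ancestral graph of the query have diameter at most two.

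Put $x_j=\pi_jx_{j-1}$ and $y_j=\sigma_jy_{j-1}$. Every path through $\mathbf h$ is blocked, and deleting $\mathbf h$ leaves $N$ disjoint paths without colliders. Therefore **the query is a NO-instance exactly when $x_m(v)=y_m(v)=1$ for some $v$.** In that case the minimal refutation-module has $2m$ edges.

Our lower bounds concern synchronous algorithms. In each round, a node may send a binary string of any length on each incident edge, or stay silent for free. All nodes start awake and have unlimited computing power. Each knows $m$, $N$, its own name, the whole query, and a shared random string. Each also knows which of its edges leads to $\mathbf h$ and which layer each other edge leads to. The supervisor knows the name of each of its neighbors.

In the *port model*, nodes know nothing more. In the *named model*, every node also knows the names of its neighbors. These are versions of the standard KT0 and KT1 assumptions.

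**Def. 2. ($(T,\beta)$-Algorithm)** Let $T\ge1$ be an integer and $\beta>0$. A $(T,\beta)$-algorithm for $(m,N)$-fork networks satisfies the following.

- On each NO-instance, with probability at least $2/3$, some node declares dependence by the end of round $T$.
- On each YES-instance, this happens with probability at most $1/3$.
- On each YES-instance, the expected number of bits sent in the first $T$ rounds is at most $\beta|E|$.

The budget may be spread unevenly over the edges, and no termination detection is required. The lower bounds also cover asynchronous algorithms, since lock-step execution is one of their possible schedules. Bundling simultaneous messages changes $\beta$ by only a constant factor.

## 3. A Speed Limit for $d$-Separation

Run $\mathcal D^\ast$ in lock-step on a fork network. Green and red climb one layer per round, and $\mathbf h$ ignores them. They clash at a root at the end of round $m$ exactly on NO-instances. Until then, each edge carries at most one two-bit message.

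**Remark 1.** $\mathcal D^\ast$ is an $(m,2)$-algorithm in the port model.

**Proposition 1.** *There are absolute constants $c>0$ and $N_0$ such that the following hold whenever $N\ge N_0$ and $1\le m\le N^{1/6}$.*

1. *In the port model, every $(T,\beta)$-algorithm satisfies*
$$\beta\,\log\Big(2+\frac T\beta\Big)\ \ge\ c\,\frac{m-T}{m}\,\log n .$$
*This remains true if all communication to and from the supervisor is free.*
2. *In the named model, with all communication counted, the same inequality holds with $m-T$ replaced by $\lfloor m/2\rfloor-T-1$.*
3. *Fix $\beta\ge1$ and $\varepsilon\in(0,1)$. There is $\delta>0$ such that, for all sufficiently large $N$ and all $m\le N^\delta$, every $(T,\beta)$-algorithm has $T>(1-\varepsilon)m$ in the port model, and $T+1>(1-\varepsilon)\lfloor m/2\rfloor$ in the named model.*

The proof is in Sec. A-II. By Statement 3, any algorithm using $O(|E|)$ bits needs $\Omega(l)$ rounds on some networks of diameter two with $l=n^{\Omega(1)}$. On the same networks, it needs time linear in the size of the minimal refutation-module.

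### 3.1 High-Level Understanding of the Lower Bound

Imagine an observer who sees all the messages but not the wiring. An argument for set disjointness shows that, by the end, the observer must know a good deal about which roots lie above $\mathbf A$, or about which lie above $\mathbf B$.

Such knowledge starts in layer 0, and it can move up one layer per round cheaply. To move faster, it must cross a layer in the same round in which it reaches that layer. We show that this essentially requires edges whose endpoints the observer can already guess far better than chance. Each such edge takes $\Omega(\log N)$ bits of information to expose, and it gives an early passage to only $O(1)$ units of knowledge over the *entire* execution.

The difficulty is correlation. If the observer had narrowed a whole layer down to two complementary colorings, one new bit could settle the colors of many layers at once. We rule out such events, on average, by showing the observer a few random branches that the algorithm does not know about.

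### 3.2 A Note On Timing

The factor $\log(2+T/\beta)$ appears because the time at which a message arrives carries information. It cannot be dropped, even for algorithms without a clock.

**Proposition 2.** *Consider DAGs of bounded in-degree in which a node $\mathbf h\in\mathbf C$ is a parent of all the others, and each node knows which edge leads to $\mathbf h$. There is a constant $T_0$ such that, for every $T\ge T_0$, a deterministic asynchronous algorithm without node names decides $d$-separation within time $T$, taking the maximum message delay as the unit. It sends*
$$O\Big(|E|\Big(1+\frac{\log n}{\log(2+T/\log n)}\Big)\Big)$$
*bits. The constants depend only on the in-degree bound.*

The proof is in Sec. A-III. Together, the two propositions locate a threshold at the running time of $\mathcal D^\ast$. Let $\beta^\ast(T)$ be the infimum of the $\beta$ for which a $(T,\beta)$-algorithm exists.

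**Proposition 3.** *Fix $\varepsilon\in(0,1)$, and let $N\ge\max\{N_0,m^6\}$. For $(m,N)$-fork networks in the port model, $\beta^\ast(T)\le2$ when $T\ge m$, whereas*
$$\beta^\ast(T)=\Theta_\varepsilon\Big(\frac{\log n}{\log(2+T/\log n)}\Big)\qquad\text{when } T_0\le T\le(1-\varepsilon)m .$$
*In the named model, the same formula holds when $T_0\le T\le(1-\varepsilon)\lfloor m/2\rfloor-1$.*

The proof is in Sec. A-IV.

## 4. The Speed Limit in Action: A Case Study

Let $m=2$, $N=4$, $\mathbf A=\{\mathbf a_{0,1},\mathbf a_{0,3}\}$ and $\mathbf B=\{\mathbf b_{0,2},\mathbf b_{0,4}\}$. If all four permutations are the identity, the query is a YES-instance. If $\pi_2$ is changed to swap 1 and 2, root 2 becomes a common cause. The algorithm $\mathcal D^\ast$ tells these cases apart in round 2.

A hasty algorithm might probe $\pi_2$ in round 1. Suppose $\mathbf a_{1,1}$ and $\mathbf a_{1,2}$ send 0 upwards, while $\mathbf a_{1,3}$ and $\mathbf a_{1,4}$ send 1. Every root receives the same bit in both cases, so the probe is wasted. Splitting the nodes into odd and even would have worked, because that split agrees with $x_1$. But $x_1$ depends on $\pi_1$, which the nodes do not yet know. Sending full names always works, and costs $\log N$ bits per edge.

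Proposition 3 quantifies this predicament for large $N$. With $m=\lceil\log N\rceil$, finishing one percent sooner than $\mathcal D^\ast$ costs $\Theta(\log n)$ bits per edge. Up to a constant factor, that is also the cost of finishing in constant time. With $m=\lceil2^{\sqrt{\log N}}\rceil$, the same one percent costs $\Theta(\sqrt{\log n})$ bits per edge.

## 5. Technical Discussion

Standard time lower bounds for connectivity problems exploit a limit on the bits per edge *per round* (Das Sarma et al., 2012). Chechik and Mukhtar (2019) obtain a polynomial bound for reachability at diameter two by also requiring each node to send the same message to all its neighbors. We impose neither restriction.

Pai and Pemmaraju (2019) prove that connectivity takes $\Omega(\log n)$ rounds when each node broadcasts one bit per round. Their bound covers randomized algorithms in KT0 and deterministic ones in KT1. In our problem, two bits per edge suffice if there is enough time, and the additional cost is caused by the deadline alone.

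We isolate that cost in a game.

**Def. 3. (Fork Game)** There are $2m$ players. Left player $j$ holds $\pi_j$, and right player $j$ holds $\sigma_j$. The vectors $x_0,y_0$ and a random string $R$ are public. In each of $T$ rounds, all players simultaneously post a message on a common board. Let $\Pi$ be the final board. From $(R,x_0,y_0,\Pi)$ one must decide whether $x_m$ and $y_m$ have a common 1, with error at most $1/3$ on every input. Messages are prefix-free, and the cost is the worst-case expected number of bits posted.

**Proposition 4.** *For $N\ge N_0$, $1\le m\le N^{1/6}$ and $T\ge1$, the optimal cost of the fork game is*
$$\Theta\big(mN+\max\{m-T,0\}\,N\log N\big).$$
*The lower bound holds even for the entropy $H(\Pi\mid R,x_0,y_0)$, under a fixed distribution on YES-instances.*

Thus each round saved costs, up to a constant factor, a complete description of one permutation. The proof is in Sec. A-I.

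The closest earlier game is the set chasing intersection problem of Guruswami and Onak (2016). It starts from single elements, uses set-valued maps, and has the players speak in a fixed order. For $m=O(\log N/\log\log N)$, they show that saving one round costs $\Omega\big(N^{1+1/(2m)}/(m^{16}\log^{3/2}N)\big)$ bits. Their hard instances have $N^{\Theta(1/m)}$ edges per node, and the bound does not exceed the number of edges. It therefore cannot exclude a fast algorithm with $O(|E|)$ bits. Proposition 4 can exceed the number of edges by a logarithmic factor, permits polynomial depth, and is tight for every number of rounds.

Lower bounds for following a single pointer (Nisan & Wigderson, 1993; Mao, Yang, & Zhang, 2024) do not give this either. For $m$ steps in $m-1$ rounds, the latter authors prove $\Omega(N/m+m)$ bits, which is nearly tight. Even a large saving can be cheap for one pointer: Zhang (2026, Lemma B.2) follows it through $2\tau-1$ permutations in $\tau$ two-party rounds with $O(\tau N\log\log N)$ bits.

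Several of our tools are borrowed. The hard distribution on the roots and Lemma A.1 adapt Bar-Yossef et al. (2004). Lemma A.3 is the standard pinning argument (Montanari, 2008; Barak, Raghavendra, & Steurer, 2011). Separating exposed edges from the rest is in the spirit of Göös, Pitassi, and Watson (2017) and Mao et al. (2024). Encoding information in time is also well known (see Impagliazzo & Williams, 2010). The new step, to our knowledge, is the accounting in Lemmas A.2 and A.5, which charges an exposed edge once, however many rounds it stays exposed.

## 6. General Discussion

Nobandegani and Psaromiligkos favor quick detection of dependence, economical use of resources, and the absence of a homunculus. On fork networks in the port model, their algorithm gives up essentially nothing by doing without one. In the range of Statement 3, a supervisor with free access to every unit cannot save a fixed fraction of the time unless traffic on the ordinary edges increases. That extra traffic is incurred even on queries with no dependence to detect.

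The results have limits. They are asymptotic, with large constants, and they do not say that $\mathcal D^\ast$ is optimal on every network. Some bound on the depth is necessary: by Proposition 2, for any fixed $\gamma>0$, a sufficiently large constant budget achieves time $n^\gamma$ on fork networks. In the named model, we locate the threshold only to within a factor of about two. Its exact position in that model remains open.

## Appendix A

Throughout, $N$ exceeds a sufficiently large absolute constant. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. If $R$ is not discrete, sums over its values should be read as integrals.

We use one elementary inequality. If $X$ is a nonnegative matrix with row sums at most 1, then Cauchy–Schwarz gives
$$\|Xw\|^2\le\sum_u w(u)^2\sum_vX(v,u).\tag{1}$$
If the column sums are also at most 1, then $X$ is a contraction.

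### A-I Proof of Proposition 4

For the upper bound, the two players of index $j\le\min\{m,T\}$ post $x_j$ and $y_j$ in round $j$. Any remaining players post their permutations in round 1.

For the lower bound, fix a correct protocol. Choose the $2m$ permutations, a set $S\subseteq[N]$, and a vector $z\in\{0,1\}^N$ uniformly and independently. Put
$$x_m(v)=z(v)\,\mathbf 1[v\in S],\qquad y_m(v)=z(v)\,\mathbf 1[v\notin S],$$
and obtain $x_0,y_0$ by inverting the permutations. Every such input is a YES-instance. Let $H_\Pi=H(\Pi\mid R,x_0,y_0)$. This is at most the cost, so it suffices to bound $H_\Pi$ from below.

#### A-I.I What the Board Must Reveal

Let $W=(R,x_0,y_0,\Pi)$.

**Lemma A.1.** *For every $v\in[N]$, $\ \mathbb E\big[\big(\mathbb E[2z(v)-1\mid W,S]\big)^2\big]\ge1/72$.*

**Proof.** Condition on $S\setminus\{v\}$. For $s,s'\in\{0,1\}$, let $p_{ss'}$ be the law of $W$ when $(x_m(v),y_m(v))$ is set to $(s,s')$ and everything else is drawn as before.

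The left data $(x_0,\pi_1,\dots,\pi_m)$ and the right data $(y_0,\sigma_1,\dots,\sigma_m)$ are then independent. Their laws depend only on $s$ and only on $s'$, respectively. A value of $W$ fixes $R$ and imposes separate conditions on the two sides. Hence $p_{00}p_{11}=p_{10}p_{01}$ pointwise.

Let $d$ be the Hellinger distance, with $d(p,q)^2=1-\sum\sqrt{pq}$. It follows that $d(p_{10},p_{01})=d(p_{00},p_{11})$. By correctness, $p_{00}$ and $p_{11}$ are at total variation distance at least $1/3$. Total variation is at most $\sqrt2\,d$, so $d(p_{10},p_{01})^2\ge1/18$. The triangle inequality now gives
$$d(p_{00},p_{10})^2+d(p_{00},p_{01})^2\ge1/36 .$$

Given $v\in S$, the expectation in the lemma equals
$$\frac12\sum\frac{(p_{10}-p_{00})^2}{p_{10}+p_{00}}\ \ge\ \frac12\sum\big(\sqrt{p_{10}}-\sqrt{p_{00}}\big)^2=d(p_{00},p_{10})^2 .$$
Given $v\notin S$, it is likewise at least $d(p_{00},p_{01})^2$. Average the two cases. ∎

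Sum the lemma over $v$, and split the sum into the terms with $v\in S$ and those with $v\notin S$. After exchanging left and right if necessary, the first part contributes at least half. Define
$$\xi_m(v)=(2z(v)-1)\,\mathbf 1[v\in S],\qquad \xi_{j-1}=\pi_j^{-1}\xi_j .$$
Then $x_j=\max\{\xi_j,0\}$ coordinatewise, and
$$\mathbb E\,\big\|\mathbb E[\xi_m\mid W,S]\big\|^2\ge N/144.\tag{2}$$

#### A-I.II The Observer

Let $k=\lceil N^{0.9}\rceil$. Independently of everything else, draw $K$ uniformly from $\{0,\dots,k-1\}$, and draw independent uniform $u_1,\dots,u_k\in[N]$. *Pin* $i$ is the sequence $u_{i,j}=\pi_j\cdots\pi_1(u_i)$, for $0\le j\le m$. Pins are used only in the analysis. Let $S_j$ be the support of $\xi_j$.

Let $\mathcal F_0$ be generated by $R$, the right data, $\xi_0$, the sets $S_0,\dots,S_m$, the number $K$, and the first $K$ pins. Let $\mathcal F_t$ also include the first $t$ rounds of the board. We need two facts.

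**(F1)** *Given $\mathcal F_0$, the permutations $\pi_j$ are independent. Each is uniform subject to $\pi_j(S_{j-1})=S_j$ and $\pi_j(u_{i,j-1})=u_{i,j}$ for $i\le K$.*

Indeed, $\xi_m$ has i.i.d. coordinates and is independent of the permutations, so the same is true of $\xi_0$. Given $S_m=S$, the right data are independent of $(\xi_0,\pi_1,\dots,\pi_m)$ and the pins. The remaining information in $\mathcal F_0$ imposes exactly the stated constraints.

**(F2)** *Given $\mathcal F_t$, the $\pi_j$ are still independent. For $t\ge1$, the conditional law of $\pi_j$ given $\mathcal F_t$ is determined by $\mathcal F_{t-1}$ and $\pi_j$.*

Indeed, given $\mathcal F_{t-1}$, each left player's next message is a function of that player's permutation, and the right players' messages are known. Round $t$ therefore restricts each $\pi_j$ separately, to the permutations that produce the same message.

Put $I_j=I(\pi_j;\Pi\mid\mathcal F_0)$. By (F1) and (F2),
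$$\sum_{j=1}^m I_j=I(\pi_1,\dots,\pi_m;\Pi\mid\mathcal F_0)\le H_\Pi.\tag{3}$$

Define
$$P_j^t(v,u)=\Pr[\pi_j(u)=v\mid\mathcal F_t],\qquad \mu_j^t=\mathbb E[\xi_j\mid\mathcal F_t],\qquad \kappa_j^t=\mathbb E\|\mu_j^t\|^2 .$$
The number $\kappa_j^t$ measures the observer's knowledge of layer $j$ after round $t$. The matrix $P_j^t$ is doubly stochastic, and (F2) gives $\mu_j^t=P_j^t\mu_{j-1}^t$. Thus $\kappa_j^t\le\kappa_{j-1}^t$. Since $\mathcal F_T$ determines $(W,S)$, Jensen's inequality and (2) give
$$\kappa_j^T\ge N/144\qquad(0\le j\le m).\tag{4}$$

Let $U_j$ be the set of unpinned elements of $S_j$. All these sets have the same size $U$, and given $U_0$, the signs of $\xi_0$ on $U_0$ are independent and fair.

By (F1), every coordinate of $\mu_1^0$ in $U_1$ equals the average of those $U$ signs. These coordinates contribute at most 1 to $\kappa_1^0$ in total. The pinned coordinates contribute at most $k-1$. Hence
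$$\kappa_j^0\le k\qquad(1\le j\le m).\tag{5}$$

For $j,t\ge1$, define the *gain*
$$g_j^t=\mathbb E\,\big\|P_j^t\Delta_{j-1}^t\big\|^2,\qquad\text{where }\ \Delta_{j-1}^t=\mu_{j-1}^t-\mu_{j-1}^{t-1}.$$
It measures knowledge that reaches layers $j-1$ and $j$ in the same round.

**Lemma A.2.** *If $T<m$, then $\displaystyle\kappa_m^T\le k+\frac1{m-T}\sum_{j=1}^m\sum_{t=1}^Tg_j^t$.*

**Proof.** Write $\mu_j^t=P_j^t\mu_{j-1}^{t-1}+P_j^t\Delta_{j-1}^t$. Given $\mathcal F_{t-1}$, the matrix $P_j^t$ is a function of $\pi_j$, while $\Delta_{j-1}^t$ is a mean-zero function of $\pi_1,\dots,\pi_{j-1}$. By (F2), the inner product of the two summands has mean zero. As $P_j^t$ is a contraction,
$$\kappa_j^t\le\kappa_{j-1}^{t-1}+g_j^t .$$
Iterating this inequality gives, for each $s\in[m-T]$,
$$\kappa_m^T\le\kappa_{s+T}^T\le\kappa_s^0+\sum_{t=1}^Tg_{s+t}^t .$$
Apply (5) and average over $s$. No gain occurs twice. ∎

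#### A-I.III Bounding the Gains

**Lemma A.3.** *For all $0\le j\le m$ and $0\le t\le T$, $\ \mathbb E\,\|\mathrm{Cov}(\xi_j\mid\mathcal F_t)\|_F^2\le N^2/k$.*

**Proof.** Define $\mathcal G_i$ like $\mathcal F_t$, but without $K$ and with exactly the first $i$ pins. Let $\Sigma_i=\mathrm{Cov}(\xi_j\mid\mathcal G_i)$. On the event $K=i$, this is the covariance in the lemma.

The board does not depend on the pins. So $w=u_{i+1,j}$ is uniform and independent of $(\mathcal G_i,\xi_j)$. Moreover, $\mathcal G_{i+1}$ determines both $w$ and $\xi_j(w)=\xi_0(u_{i+1})$.

Write $\nu=\mathbb E[\xi_j\mid\mathcal G_i]$, and predict $\xi_j(u)$ by $\nu(u)+\Sigma_i(u,w)\big(\xi_j(w)-\nu(w)\big)$. Given $\mathcal G_i$ and $w$, the mean squared error is
$$\Sigma_i(u,u)-2\Sigma_i(u,w)^2+\Sigma_i(u,w)^2\,\Sigma_i(w,w)\ \le\ \Sigma_i(u,u)-\Sigma_i(u,w)^2 .$$
The conditional expectation given $\mathcal G_{i+1}$ does at least as well. Summing over $u$ and averaging over $w$,
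$$\mathbb E\operatorname{tr}\Sigma_{i+1}\le\mathbb E\operatorname{tr}\Sigma_i-\frac1N\,\mathbb E\|\Sigma_i\|_F^2 .$$
The traces lie in $[0,N]$. Hence $\sum_{i<k}\mathbb E\|\Sigma_i\|_F^2\le N^2$, and averaging over $K$ finishes the proof. ∎

Fix $j\in[m]$ and let $\theta=N^{-0.9}$. Call a pair $(v,u)$ *exposed at time $t$* if $P_j^s(v,u)\ge\theta$ for some $0\le s\le t$. Let $J^t(u)$ indicate that the true pair $(\pi_j(u),u)$ is exposed at time $t$. Put $M_j=\mathbb E\sum_uJ^T(u)$.

**Lemma A.4.** $\displaystyle M_j\le\frac{I_j+3N}{\log(N^{0.1}/e)}$.

**Proof.** By (F1), given $\mathcal F_0$, the permutation $\pi_j$ is uniform on a set of size $U!\,U'!$, where $N-k\le U+U'\le N$. This size is at least $(N-k)!/2^N$. So
$$H(\pi_j\mid\mathcal F_0)\ge N\log(N/e)-k\log N-N\ge N\log N-3N .$$
By subadditivity of entropy,
$$\sum_u\big(\log N-H(\pi_j(u)\mid\mathcal F_T)\big)\le I_j+3N.\tag{6}$$

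Let $\phi(\rho)=\rho\ln\rho-\rho+1$, a nonnegative convex function. The left side of (6) equals
$$\frac1{N\ln2}\sum_{u,v}\mathbb E\,\phi\big(NP_j^T(v,u)\big).$$
Fix $(v,u)$. The process $\rho^t=NP_j^t(v,u)$ is a martingale. Let $\tau$ be the time at which the pair is first exposed. On the event $\tau=t$ we have $\rho^t\ge N^{0.1}$. Conditional Jensen gives
$$\mathbb E[\phi(\rho^T);\tau=t]\ \ge\ \mathbb E[\phi(\rho^t);\tau=t]\ \ge\ \ln(N^{0.1}/e)\;\mathbb E[\rho^t;\tau=t].$$
The last expectation is $N\Pr[\pi_j(u)=v,\ \tau=t]$. Sum over $0\le t\le T$ and all $u,v$, and compare with (6). ∎

**Lemma A.5.** $\displaystyle\sum_{t=1}^Tg_j^t\le2M_j+2TN^{0.6}$.

**Proof.** Abbreviate $\Delta^t=\Delta_{j-1}^t$. Split $P_j^t=X^t+Y^t$, where $X^t$ keeps the entries exposed at time $t$ and $Y^t$ keeps the rest. Then
$$g_j^t\le2\,\mathbb E\|X^t\Delta^t\|^2+2\,\mathbb E\|Y^t\Delta^t\|^2 .$$

Let $\mathcal F_t^+$ be generated by $\mathcal F_t$ and $\pi_j$. By (F2), $\xi_{j-1}$ has the same conditional law given $\mathcal F_t^+$ as given $\mathcal F_t$. So $\mu_{j-1}^t$ is also a martingale for $(\mathcal F_t^+)$. Again by (F2), for $t\ge1$, each of $X^t$, $Y^t$ and $J^t$ is $\mathcal F_{t-1}^+$-measurable.

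*Exposed entries.* The $u$-th column sum of $X^t$ is $\mathbb E[J^t(u)\mid\mathcal F_t]$. Since $\Delta^t$ is $\mathcal F_t$-measurable, (1) gives
$$\mathbb E\|X^t\Delta^t\|^2\le\sum_u\mathbb E\big[J^t(u)\,\Delta^t(u)^2\big].$$
Fix $u$, and let $\tau$ be the first $t\ge1$ with $J^t(u)=1$. The indicator stays 1 from then on, and the event $\tau=s$ lies in $\mathcal F_{s-1}^+$. The martingale $\mu_{j-1}^t(u)$ takes values in $[-1,1]$, so
$$\mathbb E\Big[\sum_{t=s}^T\Delta^t(u)^2\ \Big|\ \mathcal F_{s-1}^+\Big]=\mathrm{Var}\big(\mu_{j-1}^T(u)\mid\mathcal F_{s-1}^+\big)\le1 .$$
Therefore $\mathbb E\sum_{t=1}^TJ^t(u)\Delta^t(u)^2\le\Pr[J^T(u)=1]$. Summing over $u$ yields $\sum_t\mathbb E\|X^t\Delta^t\|^2\le M_j$.

*Remaining entries.* The entries of $Y^t$ are below $\theta$ and sum to at most $N$. Thus $\|Y^t\|_F^2\le\theta N=N^{0.1}$. As $Y^t$ is a contraction, $\|(Y^t)^\top Y^t\|_F\le N^{0.05}$.

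Let $\Sigma=\mathrm{Cov}(\xi_{j-1}\mid\mathcal F_{t-1})$, which is also the covariance given $\mathcal F_{t-1}^+$. The law of total covariance gives $\mathbb E[\Delta^t(\Delta^t)^\top\mid\mathcal F_{t-1}^+]\preceq\Sigma$. By Cauchy–Schwarz and Lemma A.3,
$$\mathbb E\|Y^t\Delta^t\|^2\le\mathbb E\operatorname{tr}\big((Y^t)^\top Y^t\,\Sigma\big)\le N^{0.05}\,\mathbb E\|\Sigma\|_F\le N^{0.05}\,\frac N{\sqrt k}\le N^{0.6}.$$
Adding the two estimates proves the lemma. ∎

#### A-I.IV Completing the Proof

**Lemma A.6.** *For every $T$, $\ H_\Pi\ge mN/300$.*

**Proof.** Fix $j\in[m]$, and let $Z$ count the plus signs of $\xi_0$ on $U_0$. Given $U$, it is binomial with parameters $U$ and $1/2$. Given $\mathcal F_0$ and $\xi_{j-1}$, (F1) makes the signs of $\xi_j$ on $U_j$ a uniform arrangement with $Z$ pluses. So
$$H(\xi_j\mid\mathcal F_0,\xi_{j-1})=\mathbb E\log\binom UZ=\mathbb EU-H(Z\mid U)\ge\mathbb EU-\log(N+1).$$
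By data processing, (F1) and (F2),
$$I(\xi_j;\Pi\mid\mathcal F_0,\xi_{j-1})\le I(\pi_j;\Pi\mid\mathcal F_0,\xi_{j-1})=I_j .$$
Hence $H(\xi_j\mid\mathcal F_T)\ge\mathbb EU-\log(N+1)-I_j$.

On the other hand, $\mathcal F_T$ determines $\xi_j$ outside $U_j$, where at most $k$ coordinates are nonzero. A sign with mean $\mu$ has entropy at most $1-\mu^2/2$. Thus
$$H(\xi_j\mid\mathcal F_T)\le\mathbb EU-(\kappa_j^T-k)/2 .$$
With (4), these bounds give $I_j\ge N/288-k/2-\log(N+1)\ge N/300$. Now apply (3). ∎

This settles the case $T\ge m$. For $T<m$, combine (3), (4) and Lemmas A.2, A.4 and A.5:
$$\frac N{144}\ \le\ k+\frac{2\,(H_\Pi+3mN)}{(m-T)\log(N^{0.1}/e)}+2m^2N^{0.6}.$$
Since $m\le N^{1/6}$, the first and last terms on the right are $O(N^{14/15})$. For large $N$, it follows that
$$H_\Pi+3mN\ge\frac{(m-T)\,N\log N}{3000}.$$
By Lemma A.6, the left side is at most $901H_\Pi$. Using that lemma once more, for an absolute constant $c_1>0$ and every $T\ge1$,
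$$H_\Pi\ge c_1\big(mN+\max\{m-T,0\}\,N\log N\big).\tag{7}$$
This proves Proposition 4. ∎

### A-II Proof of Proposition 1

We turn a $(T,\beta)$-algorithm into a protocol for the fork game, placing all random choices in $R$. The board will consist of a fixed list of slots, each holding a possibly empty string. The bound (7) does not depend on how these strings are encoded.

**An entropy estimate.** A nonnegative integer of mean $\lambda$ has entropy at most $(1+\lambda)\log(1+\lambda)-\lambda\log\lambda$, the entropy of the geometric distribution. A binary string of expected length $\lambda$ therefore has entropy at most
$$f(\lambda)=\lambda+(1+\lambda)\log(1+\lambda)-\lambda\log\lambda\ \le\ \lambda\log\big(2e(1+1/\lambda)\big).$$
The function $f$ is increasing and concave. So a list of at most $2|E|T$ slots, of expected total length at most $\beta|E|$, has entropy at most
$$2|E|T\,f\Big(\frac\beta{2T}\Big)\le\beta|E|\log\Big(2e\Big(1+\frac{2T}\beta\Big)\Big)\le3\beta|E|\log\Big(2+\frac T\beta\Big).\tag{8}$$

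**Proof of Statement 1.** We maintain the invariant that every node's state is determined by $(R,x_0,y_0)$ and the board so far. In the port model this holds initially.

In each round, everyone can therefore compute what every node sends on each of its edges. The player holding a permutation knows the corresponding $N$ fork edges. For each of their $2N$ ends, in order of node names, that player posts the string that *arrives* there. Edges at $\mathbf h$ are public, so their messages need not be posted. The invariant is preserved.

After $T$ rounds, everyone can tell whether some node has declared dependence. The board contains only bits sent on fork edges, and the hard distribution consists of YES-instances. So (7) and (8) give
$$3\beta|E|\log(2+T/\beta)\ge c_1(m-T)N\log N .$$
Use $|E|\le5mN$ and $n\le N^2$. ∎

**Proof of Statement 2.** Let $m'=\lfloor m/2\rfloor$. We may assume $m'>T+1$. Given a game of depth $m'$, place its $i$-th permutation on each side between layers $2i-2$ and $2i-1$ of the network. Make all other permutations the identity. The answer is unchanged.

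Player $i$ on each side simulates these two layers, and knows the names of all their neighbors. The remaining nodes, including $\mathbf h$, have public neighborhoods and are simulated by everyone.

In each round, a player posts the strings sent by its nodes, indexed by the sender and by which of the sender's edges is used. Each player delivers the messages on its own permutation's edges internally. All other edges are public, so their messages can be read from the board or computed by everyone. In one extra round, each player posts a bit saying whether one of its nodes has declared dependence.

By (7) and (8),
$$3\beta|E|\log(2+T/\beta)+2m'\ge c_1m'N+c_1(m'-T-1)N\log N .$$
Since $c_1N\ge2$, we conclude as before. ∎

**Proof of Statement 3.** If either conclusion fails, then $T\le m$, and Statement 1 or 2 gives $\beta\log(2+m)\ge(c\varepsilon/3)\log n$. This is false for large $N$ when $m\le N^\delta$ and $\delta=\min\{1/6,\ c\varepsilon/(6\beta)\}$. ∎

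### A-III Proof of Proposition 2

The supervisor numbers its edges, and uses these numbers as names for the other nodes. In constant time, with $O(1)$ bits per edge, it learns which nodes belong to $\mathbf A$, $\mathbf B$ and $\mathbf C$. Once it also knows the edges of the DAG, it can answer the query by itself. Below, "parent" excludes $\mathbf h$.

*Direct method.* The supervisor sends each node its name. Each node forwards its name to its children, and reports its parents' names to the supervisor. This takes $O(1)$ time and $O(|E|\log n)$ bits.

*Digit method.* Write the names with $r=\lceil\log n/\log q\rceil$ digits in base $q\ge2$. For each digit position and each digit value, the supervisor runs one phase:

1. It sends a token to each node whose name has that value in that position.
2. Each such node sends a token to each of its children.
3. On receiving a token from a parent, a child tells the supervisor which of its incoming edges was used. After the supervisor acknowledges this report, the child acknowledges the token.
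4. A node addressed in Step 1 notifies the supervisor once all its children have acknowledged. The phase ends when all these notifications have arrived.

Phases do not overlap, so the supervisor learns every digit of every parent of every node. Because in-degrees are bounded, messages have $O(1)$ bits and a phase takes $O(1)$ time. Each node is addressed once per digit position. The totals are $O(rq)$ time and $O(r|E|)$ bits.

Let $L$ be a sufficiently large constant. If $T\ge L\log n$, use the digit method with $q=\lceil\sqrt{T/\log n}\,\rceil$. The time is $O(\sqrt{T\log n})$, which is at most $T$, and $r=O\big(1+\log n/\log(2+T/\log n)\big)$. If $T_0\le T<L\log n$, the direct method meets the stated bound. ∎

### A-IV Proof of Proposition 3

Put $\Lambda=\log(2+T/\log n)$. In the ranges covered by the formula, $1\le\Lambda\le\log n$. The upper bounds follow from Remark 1 and Proposition 2.

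For the lower bound, Proposition 1 gives $\beta\log(2+T/\beta)\ge(c\varepsilon/3)\log n$ in either model. Write $\beta=\eta\log n/\Lambda$, and suppose $\eta\le1$. Then $2+T/\beta\le2^\Lambda\Lambda/\eta$, and so
$$\log(2+T/\beta)\le\Lambda\big(2+\log(1/\eta)\big).$$
Hence $\eta\,(2+\log(1/\eta))\ge c\varepsilon/3$. The left side tends to 0 as $\eta\to0$. So $\eta$ is at least a positive constant depending only on $\varepsilon$. ∎

## References

Barak, B., Raghavendra, P., & Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *Proc. FOCS*.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., & Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences, 68*(4).

Chechik, S., & Mukhtar, D. (2019). Reachability and shortest paths in the broadcast CONGEST model. arXiv:1910.05645.

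Das Sarma, A., Holzer, S., Kor, L., Korman, A., Nanongkai, D., Pandurangan, G., Peleg, D., & Wattenhofer, R. (2012). Distributed verification and hardness of distributed approximation. *SIAM Journal on Computing, 41*(5).

Göös, M., Pitassi, T., & Watson, T. (2017). Query-to-communication lifting for BPP. *Proc. FOCS*.

Guruswami, V., & Onak, K. (2016). Superlinear lower bounds for multipass graph processing. *Algorithmica, 76*, 654–683.

Impagliazzo, R., & Williams, R. (2010). Communication complexity with synchronized clocks. *Proc. CCC*.

Mao, X., Yang, G., & Zhang, J. (2024). Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. arXiv:2411.10996.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications, 19*(4).

Nisan, N., & Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing, 22*(1).

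Nobandegani, A. S., & Psaromiligkos, I. N. (2018). A rational distributed process-level account of independence judgment. arXiv:1801.10186.

Pai, S., & Pemmaraju, S. V. (2019). Connectivity lower bounds in broadcast congested clique. arXiv:1905.09016.

Pearl, J. (1988). *Probabilistic reasoning in intelligent systems*. Morgan Kaufmann.

Zhang, Z. (2026). Settling nondeterministic communication complexity of graph connectivity. arXiv:2610.32346.
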